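# An Oscillation Theorem for Separable Semidefinite Programming With Applications to Optimal Downlink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers power minimization for downlink beamforming under signal-to-interference-plus-noise ratio (SINR) constraints, with channel correlation matrices of arbitrary rank. The optimal dual solution is known to be the only nonnegative point at which all dual slack matrices are singular and positive semidefinite. We ask what the other nonnegative points with singular slack matrices mean. There is at most one for each multi-index $k$, which records the positions of the zero eigenvalues. Its dual objective value is exactly the worst-case power needed when each user $l$ must form $k_l$ arbitrary nulls. These values determine the integral cohomology ring of the set of feasible beam directions at every power budget. The ring is a polynomial ring modulo a monomial ideal, and every such ring of finite rank occurs in some multicell system. As an application, we consider $s\ge1$ positive semidefinite soft-shaping constraints. Optimal beamforming then needs no more power than the semidefinite programming (SDP) relaxation needs under the worst choice of $\lceil s/2\rceil-1$ individual nulls in total, each user receiving fewer nulls than antennas. For $s\le2$ this is the known tightness of the relaxation. For every $s\ge3$, multicell systems with two antennas per base station show that the count cannot be lowered.**

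***Index Terms*—Downlink beamforming, Morse theory, null-shaping constraints, oscillation theorem, SDP relaxation.**

## I. INTRODUCTION

Downlink beamforming allows base stations with antenna arrays to serve several users in one frequency band. The standard design meets an SINR target for each user with the least total power. It is a nonconvex, separable, quadratically constrained quadratic program.

The global minimum of this problem is well understood. In [1] and [2], it was computed through a virtual uplink. In [3], the SDP relaxation was shown to be tight, and for rank-one channels there is also a second-order cone formulation [4]. Huang and Palomar proved that tightness survives two soft-shaping constraints [5], together with any number of null-shaping constraints [6]. Later works accommodate more shaping constraints by changing the transmission scheme [7], [8], or by combining subproblems whose relaxations are already exact [9].

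Our starting point is an observation in [6, Prop. 4.3]. For $L$ users, let $Z_1(y),\dots,Z_L(y)$ be the dual slack matrices. The optimal dual vector is the only nonnegative solution of

$$\det Z_1(y)=\cdots=\det Z_L(y)=0 \tag{1}$$

at which all these matrices are positive semidefinite. System (1) can have many other nonnegative solutions. They are not dual feasible and, to our knowledge, have not been studied.

In this paper, we classify these solutions and determine what they measure. The contributions are the following.

i) With SINR constraints only, each multi-index carries at most one solution. Its value is the exact worst-case power under a prescribed number of nulls per user.

ii) The solutions with value below a power budget determine the cohomology ring of the set of beam directions that are feasible within that budget. We also characterize the rings that occur in multicell systems. In particular, although the relaxation is tight, the feasible set need not be homeomorphic to any convex set.

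iii) With $s\ge1$ positive semidefinite soft-shaping constraints, the rank-one requirement costs no more than $\lceil s/2\rceil-1$ worst-case individual nulls. This extends the two-constraint theorem of [5], [6] to every $s$, and no smaller function of $s$ works for all systems.

Several ideas come from other areas. Labeling solutions by eigenvalue positions is classical in multiparameter spectral theory [10], [11], where determinantal definiteness hypotheses give a real solution for every index. We assume a sign pattern instead, and some indices may have no nonnegative solution. The fixed-point argument is that of Yates [12], applied to higher eigenvalues. For one user, ii) reduces to the classical Morse theory of Rayleigh quotients (cf. [13]). Matching critical points with explicit cycles is a standard technique, used for instance for polygon spaces [14]. Multipliers with few negative eigenvalues appear in [15]. Our proof of the bound in iii) borrows the two-projection scheme of Agrachev and Lerario [16], who treat quadratic inequalities on a single projective space. Result ii) is what removes the $L$ SINR constraints from the count.

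The paper is organized as follows. Section II formulates the problem. Section III classifies the solutions of (1), Section IV studies the feasible beam directions, and Section V treats soft-shaping constraints. Section VI gives a summary and an example, and Section VII concludes. Proofs are collected in the Appendix.

*Notation:* We write $A\bullet B=\operatorname{tr}(AB)$ for Hermitian matrices, and $\succeq$ for the semidefinite order. Vector inequalities are componentwise. For $k\in\mathbb N^L$, where $\mathbb N=\{0,1,\dots\}$, put $|k|=\sum_l k_l$. A *down-set* is a subset of $\mathbb N^L$ that contains, with each $k$, all $k'\le k$. The projective space of a complex vector space $\mathcal V$ is $\mathbb P(\mathcal V)$. The optimal value of a problem is $v(\cdot)$, and it equals $+\infty$ if the problem is infeasible.

## II. PROBLEM FORMULATION

### A. Optimal Beamforming Problem and SDP Relaxation

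User $l\in\{1,\dots,L\}$ is served with a beamformer $w_l\in\mathbb C^K$. We study

$$
(\mathrm{OBP})\quad
\begin{cases}
\text{minimize} & \sum_l w_l^HC_lw_l\\
\text{subject to} & \sum_l w_l^HA_{ml}w_l\ge b_m,\quad m=1,\dots,L,\\
& \sum_l w_l^HS_{il}w_l\le\tau_i,\quad i=1,\dots,s.
\end{cases}
$$

All matrices are Hermitian. As in [6, Sec. IV], we assume throughout that

$$C_l\succ0,\qquad b_m>0,\qquad A_{ml}\preceq0\ \ (m\ne l),\qquad S_{il}\succeq0. \tag{2}$$

We call the objective the power, the first $L$ constraints the SINR constraints, and the last $s$ the soft-shaping constraints.

In the physical model, $C_l=I$, $A_{ll}=R_{ll}$, $A_{ml}=-\rho_mR_{ml}$ and $b_m=\rho_m\sigma_m^2$. Here $\rho_m$ is the SINR target and $\sigma_m^2$ is the noise power. The matrix $R_{ml}\succeq0$ is the correlation matrix of the channel from the base station of user $l$ to user $m$. When each user has its own base station, the $R_{ml}$ may be chosen independently.

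The relaxation (SDR) replaces $w_lw_l^H$ by $X_l\succeq0$. For $s=0$, its dual slack matrices are

$$Z_l(y)=C_l-\sum_{m=1}^Ly_mA_{ml}.$$

### B. Individual Nulls

An *individual null* is a constraint $h^Hw_l=0$ on one user, with $h\in\mathbb C^K$ arbitrary. A *null pattern* is a tuple $\mathcal N=(\mathcal N_1,\dots,\mathcal N_L)$ of proper subspaces of $\mathbb C^K$. It requires $w_l\perp\mathcal N_l$ and counts as $\sum_l\dim\mathcal N_l$ nulls. We write $(\mathrm{SDR};\mathcal N)$ for the relaxation with the added constraints $X_l\mathcal N_l=0$. For $s=0$, this relaxation is tight [6].

### C. Power as a Function of the Beam Directions

Let $\mathcal M=\mathbb P(\mathbb C^K)^L$. Represent $u\in\mathcal M$ by unit vectors $u_l$, and set

$$A(u)=[u_l^HA_{ml}u_l]_{m,l},\qquad c(u)=(u_l^HC_lu_l)_l.$$

The least power that meets the SINR constraints with these directions is

$$P(u)=\min\{c(u)^Tx:\ A(u)x\ge b,\ x\ge0\}.$$

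For $0<p\le\infty$, the set of *feasible beam directions* is $\mathcal U_p=\{u:P(u)<p\}$.

For a real square matrix $A$ with nonpositive off-diagonal entries, the following are equivalent [17, Ch. 6]:

- $Ax>0$ for some $x\ge0$;
- $A^Ty>0$ for some $y\ge0$;
- $A$ is invertible and $A^{-1}$ is entrywise nonnegative.

Hence $\mathcal U_\infty$ is open. On it, $x(u)=A(u)^{-1}b>0$ is the componentwise smallest feasible power vector, and $P=c^Tx$ is smooth. For finite $a$, the set $\{P\le a\}$ is the projection of a compact set of pairs $(u,x)$, so it is compact. Finally, the entries of $c(u)-A(u)^Ty$ are $u_l^HZ_l(y)u_l$. Therefore

$$P(u)=b^Ty+\sum_l x_l(u)\,u_l^HZ_l(y)u_l,\qquad u\in\mathcal U_\infty,\ y\in\mathbb R^L. \tag{3}$$

## III. DUAL ROOTS OF ARBITRARY INDEX

In this section and the next, $s=0$.

### A. The Oscillation Theorem

Let $\mathcal K=\{0,\dots,K-1\}^L$. We call $y\ge0$ a *root of index* $k\in\mathcal K$ if, for every $l$, the $(k_l+1)$th smallest eigenvalue of $Z_l(y)$ is zero. Every nonnegative solution of (1) has an index, and it has several if a zero eigenvalue is multiple.

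For $y\ge0$, put $E_l(y)=C_l-\sum_{m\ne l}y_mA_{ml}\succ0$. If each $A_{ll}$ has more than $k_l$ positive eigenvalues, define

$$T_l^k(y)=1\big/\lambda_{k_l+1}\big(E_l(y)^{-1/2}A_{ll}E_l(y)^{-1/2}\big), \tag{4}$$

where $\lambda_i$ denotes the $i$th largest eigenvalue.

*Theorem 3.1:* Suppose that (2) holds, and let $\mathcal D\subseteq\mathcal K$ be the set of indices that have a root. Then,

(i) each $k\in\mathcal D$ has exactly one root $y^k$; it is positive, and the iteration $y\leftarrow T^k(y)$ started at $0$ converges to it geometrically;

(ii) $k\in\mathcal D$ if and only if there is $y\ge0$ such that each $Z_l(y)$ has at least $k_l+1$ nonpositive eigenvalues, and every such $y$ satisfies $y\ge y^k$;

(iii) $\mathcal D$ is a down-set, and $y^{k'}\le y^k$ whenever $k'\le k\in\mathcal D$.

*Proof:* See Appendix A. ■

The uniqueness for $k=0$ is [6, Prop. 4.3]. We define

$$p_k=b^Ty^k\quad(k\in\mathcal D),\qquad p_k=+\infty\quad(k\notin\mathcal D).$$

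### B. The Worst-Case Price of Nulls

The growth of the power with the number of nulls was examined by simulation in [6, Sec. VII]. The next theorem gives the worst case exactly.

*Theorem 3.2:* Suppose that (2) holds and $s=0$. For every $k\in\mathcal K$,

$$\sup_{\dim\mathcal N_l\le k_l}v(\mathrm{SDR};\mathcal N)\;=\;p_k\;=\;\inf_{\dim\mathcal V_l=k_l+1}\ \sup_{u\in\prod_l\mathbb P(\mathcal V_l)}P(u). \tag{5}$$

If $k\in\mathcal D$, order an orthonormal eigenbasis of $Z_l(y^k)$ by increasing eigenvalue. The left side of (5) is attained by the spans $\mathcal N_l^k$ of the first $k_l$ vectors. The right side is attained by the spans $\mathcal V_l^k$ of the first $k_l+1$ vectors.

*Proof:* See Appendix B. ■

Since $y^k$ does not involve $b$, the same nulls are worst for all noise powers. A null-shaping interference constraint in the sense of [6] puts one null on every user. Thus $n<K$ such constraints need power at most $p_{(n,\dots,n)}$. This is the exact worst case when each user has its own base station and the channels to the protected receivers are arbitrary.

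Algorithm 1 summarizes the computation. Its last step is the closed-form power allocation of [6], applied at a root that need not be dual feasible.

**Algorithm 1: Procedure for Worst-Case Nulls**

`Input`: $C_l,A_{ml},b_m$ satisfying (2), and $k\in\mathcal D$;

`Output`: a worst null pattern, and beamformers of power $p_k$ that are optimal for it;

1: compute $y^k$ as the limit of $y\leftarrow T^k(y)$, starting at $0$;

2: find an orthonormal eigenbasis of each $Z_l(y^k)$, in increasing order of eigenvalue;

3: let $\mathcal N_l$ be the span of the first $k_l$ vectors, and let $u_l$ be the next vector;

4: compute $x=A(u)^{-1}b$, and output $\mathcal N$ and $w_l=\sqrt{x_l}\,u_l$.

## IV. THE SET OF FEASIBLE BEAM DIRECTIONS

### A. Stationary Points

*Proposition 4.1:* Suppose that (2) holds and $s=0$. Then,

(i) the critical set of $P$ on $\mathcal U_\infty$ is the disjoint union, over the roots $y$, of the manifolds $\mathcal C_y=\prod_l\mathbb P(\operatorname{Null}Z_l(y))$, and $P=b^Ty$ on $\mathcal C_y$;

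(ii) with the powers $x(u)$, these directions give exactly the Karush–Kuhn–Tucker (KKT) points of (OBP);

(iii) the Hessian of $P$ is nondegenerate transversally to $\mathcal C_y$, and its Morse index is twice the total number of negative eigenvalues of $Z_1(y),\dots,Z_L(y)$.

*Proof:* See Appendix C. ■

If all the zero eigenvalues are simple, there are exactly $|\mathcal D|$ KKT points up to phases.

### B. The Cohomology Ring

Let $\xi_l\in H^2(\mathcal M;\mathbb Z)$ be the hyperplane class of the $l$th factor, and write $\xi^k=\prod_l\xi_l^{k_l}$. Let $\mathcal D_p=\{k\in\mathcal D:p_k<p\}$, which is a down-set.

*Theorem 4.2:* Suppose that (2) holds and $s=0$, and let $0<p\le\infty$. Then,

(i) $\mathcal U_p$ is homotopy equivalent to a cell complex with one cell of dimension $2|k|$ for each $k\in\mathcal D_p$; in particular, it is empty or simply connected;

(ii) $H_*(\mathcal U_p;\mathbb Z)\to H_*(\mathcal M;\mathbb Z)$ is injective, and its image is spanned by the classes of $\prod_l\mathbb P(\mathbb C^{k_l+1})$ with $k\in\mathcal D_p$;

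(iii) restriction of the classes $\xi_l$ gives a ring isomorphism

$$H^*(\mathcal U_p;\mathbb Z)\cong\mathbb Z[\xi_1,\dots,\xi_L]\big/\big(\xi^k:\ k\in\mathbb N^L\setminus\mathcal D_p\big). \tag{6}$$

*Proof:* See Appendix D. ■

No genericity assumption is needed. By Theorem 3.2, the ring has an operational meaning. For finite $p$ and $k\in\mathcal K$, the class $\xi^k$ is nonzero on $\mathcal U_p$ exactly when the worst-case power with $k_l$ nulls on each user $l$ is below $p$.

The theorem also describes the feasible beamformers of power below $p$, taken up to phases. Indeed, moving the power vector along a segment to $x(u)$ is a deformation retraction of that set onto $\mathcal U_p$.

*Corollary 4.3:* Under the same assumptions, $\mathcal U_p$ is contractible if and only if $\mathcal D_p=\{0\}$. If $\mathcal U_p$ is nonempty, every cover of it by contractible open sets has at least $1+\max_{k\in\mathcal D_p}|k|$ members.

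*Proof:* The first claim follows from Theorem 4.2 (i) and (iii). If $n$ contractible open sets cover a space, then all products of $n$ cohomology classes of positive degree vanish. The second claim therefore follows from (6). ■

For rank-one $R_{ll}$ we have $\mathcal D\subseteq\{0\}$, in agreement with the convex formulation in [4]. In contrast, once the budget exceeds some $p_k$ with $k\ne0$, no homeomorphism can make $\mathcal U_p$ convex.

### C. Realization of a Given Down-Set

Being a finite down-set is the only restriction on $\mathcal D$.

*Theorem 4.4:* Let $\mathcal D_0\subset\mathbb N^L$ be a finite nonempty down-set. There is a physical system with $L$ users, one base station per user, and $K=|\mathcal D_0|$ antennas for which $\mathcal D=\mathcal D_0$. Consequently, every quotient of $\mathbb Z[\xi_1,\dots,\xi_L]$ by a monomial ideal that has finite positive rank occurs in (6).

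*Proof:* See Appendix E. ■

## V. OPTIMAL BEAMFORMING WITH ANY NUMBER OF SOFT-SHAPING CONSTRAINTS

Now let $s\ge1$. For $\mu\in\mathbb R^s_+$, let $p_k(\mu)$ be the value $p_k$ computed with $C_l+\sum_i\mu_iS_{il}$ in place of $C_l$. Define

$$d_n=\max_{k\in\mathcal K,\ |k|\le n}\ \sup_{\mu\ge0}\ \big\{p_k(\mu)-\tau^T\mu\big\}. \tag{7}$$

*Proposition 5.1:* Suppose that (2) holds. Then $d_n$ is the supremum of $v(\mathrm{SDR};\mathcal N)$ over all null patterns with at most $n$ nulls. In particular, $d_0=v(\mathrm{SDR})$.

*Proof:* See Appendix F. ■

The roots of index zero thus give the usual lower bound on $v(\mathrm{OBP})$. Roots of small total index give an upper bound.

*Theorem 5.2:* Suppose that (2) holds and $s\ge1$. Then

$$d_0\le v(\mathrm{OBP})\le d_{\lceil s/2\rceil-1}. \tag{8}$$

*Proof:* See Appendix G. ■

For $s\le2$, the two sides of (8) coincide, which recovers [5]. For $s=3$ or $4$, suppose that the relaxation can meet a power budget after any one null is imposed on any one user. Then rank-one beamformers can meet that budget. The number of nulls does not depend on $L$, on $K$, or on the ranks of the $S_{il}$.

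*Theorem 5.3:* For every $s\ge3$, there is a physical instance of (OBP) with $K=2$, one base station per user, and positive definite $S_{il}$, such that

$$d_{\lceil s/2\rceil-2}<v(\mathrm{OBP})<\infty.$$

*Proof:* See Appendix H. ■

Hence $\lceil s/2\rceil-1$ is the smallest count that is valid for all systems. We do not claim that it is the smallest for each fixed $K$, or for a single cell. We also remark that $d_n$ may be infinite, and that no efficient method is claimed for the maximization over $\mu$ in (7) when $n\ge1$.

## VI. SUMMARY AND AN EXAMPLE

Table I compares the known statements, which use index zero, with those obtained here.

**TABLE I. Results under assumption (2)**

| Setting | Index zero [3], [5], [6] | All indices (herein) |
|---|---|---|
| $s=0$, dual roots | at most one semidefinite root | at most one root per index |
| $s=0$, values | $p_0$ is the minimum power | $p_k$ is the worst-case power under nulls |
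| $s=0$, feasible set | nonempty if and only if $p_0<p$ | cohomology ring (6) |
| $s\ge1$ | $v(\mathrm{OBP})=d_0$ for $s\le2$ | bound (8) for every $s$, with a sharp count |

As an example, take $L=K=2$, $s=0$, and $\rho_m=\sigma_m^2=1$. Let $R_{11}=R_{22}=I$ and $R_{12}=R_{21}=\operatorname{diag}(\theta_0,\theta_1)$, where $\theta_0=1/4$ and $\theta_1=2$. A root of index $k$ solves

$$y_1=1+\theta_{k_1}y_2,\qquad y_2=1+\theta_{k_2}y_1.$$

This gives $p_{(0,0)}=8/3$, $p_{(1,0)}=p_{(0,1)}=17/2$, and $p_{(1,1)}=\infty$. One null therefore raises the power to at most $17/2$, whereas no finite budget covers one null on each user. The set $\mathcal U_p$ is empty for $p\le8/3$ and contractible for $8/3<p\le17/2$. For larger $p$, it has the homotopy type of two 2-spheres joined at a point.

## VII. CONCLUSION

We have classified the nonnegative points at which all dual slack matrices of the SINR-constrained beamforming problem are singular. They give all stationary points, the worst-case price of individual nulls, and the cohomology ring of the feasible beam directions. That description extends the tightness theorem for two soft-shaping constraints to a bound for any number of them, with a sharp count of nulls. Indefinite shaping constraints are not covered by these results.

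## APPENDIX

### A. Proof of Theorem 3.1

*Proof:* Suppose first that some $A_{ll}$ has at most $k_l$ positive eigenvalues. For every $y\ge0$, the matrix $Z_l(y)=E_l(y)-y_lA_{ll}$ is then positive definite on a subspace of codimension at most $k_l$. So $k\notin\mathcal D$, and no $y$ as in (ii) exists.

Otherwise $T=T^k$ is defined, positive and continuous. By Sylvester's law of inertia,

$$\text{the }(k_l+1)\text{th smallest eigenvalue of }Z_l(y)\text{ has the sign of }T_l(y)-y_l. \tag{9}$$

Thus the roots of index $k$ are the fixed points of $T$, and they are positive. By the Courant–Fischer theorem,

$$T_l(y)=\min_{\mathcal V}\ \max_{0\ne h\in\mathcal V}\frac{h^HE_l(y)h}{h^HA_{ll}h},$$

where $\mathcal V$ ranges over the $(k_l+1)$-dimensional subspaces on which $A_{ll}$ is positive definite. So $T_l$ is monotone and positively homogeneous in the matrix $E_l(y)$, which is itself monotone in $y$.

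It follows that the iterates $y^{(\nu)}$ started at $0$ are nondecreasing, and that they are bounded by every $y\ge0$ with $T(y)\le y$. If they are bounded, they converge to a fixed point.

(i) Let $y$ be any fixed point. Choose $\delta\in(0,1)$ with $C_l\succeq\delta E_l(y)$ for all $l$. For $0\le\alpha\le1$,

$$E_l(\alpha y)=\alpha E_l(y)+(1-\alpha)C_l\succeq\big(\alpha+(1-\alpha)\delta\big)E_l(y).$$

By induction, $(1-(1-\delta)^\nu)y\le y^{(\nu)}\le y$. The iterates therefore converge geometrically to $y$, which also proves uniqueness.

(ii) By (9), the stated condition on $y$ is $T(y)\le y$. A root satisfies it, and any such $y$ bounds the iterates.

(iii) Apply (ii) to the index $k'$ with $y=y^k$. ■

### B. Proof of Theorem 3.2

*Proof:* Denote the left and right sides of (5) by $\alpha$ and $\beta$. For any admissible $\mathcal N$ and $\mathcal V$, there are unit vectors $u_l\in\mathcal V_l\cap\mathcal N_l^\perp$. Then $v(\mathrm{SDR};\mathcal N)\le P(u)$, so $\alpha\le\beta$.

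To prove $\beta\le p_k$, we may assume $k\in\mathcal D$. If $u_l\in\mathcal V_l^k$ for all $l$, then $u_l^HZ_l(y^k)u_l\le0$, which means $A(u)^Ty^k\ge c(u)>0$. Hence $u\in\mathcal U_\infty$, and (3) gives

$$P(u)\le p_k\quad\text{on }\prod_l\mathbb P(\mathcal V_l^k). \tag{10}$$

It remains to prove $\alpha\ge p_k$. If some $A_{ll}$ has at most $k_l$ positive eigenvalues, nulling the corresponding eigenvectors makes the $l$th SINR constraint infeasible. Then $\alpha=\infty$.

Otherwise, let $y\ge0$ satisfy $y\le T^k(y)$. By (9), the span $\mathcal N_l$ of the negative eigenvectors of $Z_l(y)$ has dimension at most $k_l$. Every feasible point of $(\mathrm{SDR};\mathcal N)$ satisfies

$$\sum_lC_l\bullet X_l\ge b^Ty+\sum_lZ_l(y)\bullet X_l\ge b^Ty.$$

If $k\in\mathcal D$, take $y=y^k$. The pattern $\mathcal N^k$ contains this $\mathcal N$, so it attains $p_k$. If $k\notin\mathcal D$, take the iterates $y=y^{(\nu)}$. They are unbounded, so $b^Ty^{(\nu)}\to\infty$. ■

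### C. Proof of Proposition 4.1

*Proof:* (i) Fix $u\in\mathcal U_\infty$, and let $y=A(u)^{-T}c(u)>0$. The Rayleigh quotients $q_l$ of the matrices $Z_l(y)$ vanish at $u$. By (3), $dP=\sum_lx_l\,dq_l$ at $u$. Since all $x_l>0$, the point $u$ is critical exactly when $Z_l(y)u_l=0$ for all $l$.

Conversely, if $y$ is a root and $u\in\mathcal C_y$, then $A(u)^Ty=c(u)>0$. So $u\in\mathcal U_\infty$, and $u$ determines $y$. The value of $P$ follows from (3).

(ii) The KKT conditions are feasibility, $y\ge0$, $Z_l(y)w_l=0$, and complementarity. Feasibility forces $w_l\ne0$, so $y$ is a root. Roots are positive, so all SINR constraints are active and the powers are $x(u)$. The converse is immediate.

(iii) At $u\in\mathcal C_y$, use the chart $u_l+h_l$ with $h_l\perp u_l$. Equation (3) becomes

$$P=b^Ty+\sum_lx_l(u)\,h_l^HZ_l(y)h_l+O(\|h\|^3).$$

The kernel of this quadratic form is the tangent space of $\mathcal C_y$. Each negative eigenvalue contributes two real dimensions. ■

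### D. Proof of Theorem 4.2

*Proof:* We use the Morse–Bott theorem [18]. Suppose that a smooth function has compact sublevel sets and finitely many critical manifolds, all transversally nondegenerate. Then, up to homotopy, passing a critical level attaches the negative disc bundle of each critical manifold at that level. A cell of dimension $a$ in a critical manifold of Morse index $\iota$ thus contributes a cell of dimension $a+\iota$. By Theorem 3.1 and Proposition 4.1, this applies to $P$.

(i) Let $y$ be a root, and let $Z_l(y)$ have $\alpha_l$ negative and $\nu_l$ zero eigenvalues. The manifold $\mathcal C_y$ has one cell of dimension $2|\beta|$ for each $\beta$ with $0\le\beta_l<\nu_l$, and its Morse index is $2|\alpha|$. The indices of $y$ are exactly the vectors $k=\alpha+\beta$. Each $k\in\mathcal D$ belongs to exactly one root, which gives the stated cells. There is at most one 0-cell and there are no 1-cells, so a nonempty $\mathcal U_p$ is simply connected.

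(ii), (iii) All cells have even dimension. Hence the odd homology vanishes, and $H_{2a}(\mathcal U_p)$ is free of rank $r_a=\#\{k\in\mathcal D_p:|k|=a\}$.

For $k\in\mathcal D_p$, inequality (10) places the closed manifold $\prod_l\mathbb P(\mathcal V_l^k)$ inside $\mathcal U_p$. Let $\gamma_k$ be its homology class. For every $k'\in\mathbb N^L$ with $|k'|=|k|$,

$$\langle\xi^{k'},\gamma_k\rangle=\begin{cases}1,&k'=k,\\0,&k'\ne k.\end{cases} \tag{11}$$

Pairing with the classes $\xi^k$, for $k\in\mathcal D_p$ and $|k|=a$, therefore maps $H_{2a}(\mathcal U_p)$ onto $\mathbb Z^{r_a}$. A surjection between free abelian groups of equal finite rank is an isomorphism. So the $\gamma_k$ form a basis. Their images are distinct members of the standard basis of $H_*(\mathcal M)$, which proves (ii).

The classes $\xi^k$ with $k\in\mathcal D_p$ form the dual basis of $H^*(\mathcal U_p)$. By (11), every other monomial restricts to zero. This proves (iii). ■

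### E. Proof of Theorem 4.4

*Proof:* Label the antennas by $d\in\mathcal D_0$. Put $B=KL+1$ and $\rho_m=\sigma_m^2=1$, and define the positive semidefinite matrices

$$[R_{ll}]_{dd'}=\begin{cases}1,&d_l=d'_l,\\0,&\text{otherwise},\end{cases}\qquad R_{ml}=\frac1L\operatorname{diag}_d\big(B^{d_l-d_m}\big)\quad(m\ne l).$$

Then $Z_l(y)=\operatorname{diag}_d(e_{ld})-y_lR_{ll}$, where

$$e_{ld}=1+\frac1L\sum_{m\ne l}y_mB^{d_l-d_m}.$$

This matrix is block diagonal, with one block for each value of $d_l$.

Let $k\in\mathcal D_0$, and take $y_m=LB^{k_m}$. Consider the $k_l+1$ antennas $d\le k$ that agree with $k$ outside coordinate $l$. They lie in different blocks, and $e_{ld}=1+(L-1)B^{d_l}\le y_l$. Hence $Z_l(y)$ is negative semidefinite on their span. Theorem 3.1 (ii) gives $k\in\mathcal D$.

Conversely, let $k\in\mathcal D$ and $y=y^k$. Each block of $Z_l(y)$ is a positive definite matrix minus a rank-one matrix, so it has at most one nonpositive eigenvalue. Thus at least $k_l+1$ blocks fail to be positive definite, and one of them has $d_l\ge k_l$. Since $R_{ll}\preceq KI$, this block contains an antenna $d^l$ with

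$$d^l_l\ge k_l,\qquad e_{ld^l}\le Ky_l.$$

Put $z_l=y_lB^{-d_l^l}>0$. The second inequality yields

$$z_mB^{d_m^m-d_m^l}\le KLz_l,\qquad m\ne l.$$

Choose $l$ with the smallest $z_l$. Since $B>KL$ and the exponents are integers, $d_m^l\ge d_m^m\ge k_m$ for all $m$. So $k\le d^l$, and therefore $k\in\mathcal D_0$.

The monomials outside a monomial ideal form a down-set, so the last claim follows from (6) with $p=\infty$. ■

### F. Proof of Proposition 5.1

*Proof:* Fix $\mathcal N$. As a function of $\tau\in\mathbb R^s$, the value $v(\mathrm{SDR};\mathcal N)$ is nonnegative, convex and nonincreasing. It is lower semicontinuous, because $C_l\succ0$ makes the sets of bounded power compact. By the Fenchel–Moreau theorem,

$$v(\mathrm{SDR};\mathcal N)=\sup_{\mu\ge0}\{v_\mu(\mathcal N)-\tau^T\mu\}.$$

Here $v_\mu(\mathcal N)$ is the value with costs $C_l+\sum_i\mu_iS_{il}$ and no soft-shaping constraints. If the SINR constraints are infeasible under $\mathcal N$, both sides are $+\infty$. Now take the supremum over $\mathcal N$, exchange the two suprema, and apply Theorem 3.2. ■

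### G. Proof of Theorem 5.2

*Proof:* The lower bound holds because $d_0=v(\mathrm{SDR})$. For the upper bound, we use Čech cohomology with integer coefficients and three standard facts [19, Ch. 6], [20, Chs. II and IV].

(a) *Vietoris–Begle theorem.* A continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in cohomology.

(b) *Duality.* If $\mathcal B$ is a compact subset of a closed oriented $N$-manifold $\mathcal M$, then $\check H^{N-a}(\mathcal B)\cong H_a(\mathcal M,\mathcal M\setminus\mathcal B)$, naturally in $\mathcal B$.

(c) *Leray spectral sequence.* A continuous map $\mathcal B\to\Delta$ of compact metric spaces has a spectral sequence $H^a(\Delta;\mathcal H^e)\Rightarrow\check H^{a+e}(\mathcal B)$, where the stalks of the sheaf $\mathcal H^e$ are the groups $\check H^e$ of the fibers. If $\Delta$ is an $s$-simplex, all sheaf cohomology on it vanishes above degree $s$.

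Put $n=\lceil s/2\rceil-1$, so that $s\le2n+2$. We may assume $d_n<\infty$. Fix $q>d_n$ and $\Lambda>0$, and let $\Delta=\{\mu\ge0:\sum_i\mu_i\le\Lambda\}$. Define

$$G_i(u)=\sum_lx_l(u)\,u_l^HS_{il}u_l,$$

$$\mathcal U(\mu)=\{u\in\mathcal U_\infty:\ P(u)+\mu^TG(u)<q+\mu^T\tau\}.$$

We claim that some $u$ lies in $\mathcal U(\mu)$ for all $\mu\in\Delta$. Suppose not, and consider the compact set

$$\mathcal B=\{(\mu,u)\in\Delta\times\mathcal M:\ u\notin\mathcal U(\mu)\}.$$

Its fibers over $\mathcal M$ are nonempty and convex. By (a), $\check H^N(\mathcal B)\cong\mathbb Z$, where $N=\dim\mathcal M$.

Now project to $\Delta$, with fibers $\mathcal B_\mu=\mathcal M\setminus\mathcal U(\mu)$. Theorem 4.2 applies to $\mathcal U(\mu)$, with costs $C_l+\sum_i\mu_iS_{il}$ and budget $q+\mu^T\tau$. By (7), this budget exceeds $p_k(\mu)$ for every $k\in\mathcal K$ with $|k|\le n$. So $H_a(\mathcal U(\mu))\to H_a(\mathcal M)$ is injective for all $a$ and bijective for $a\le2n+1$.

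By the exact sequence of the pair, $H_a(\mathcal M,\mathcal U(\mu))$ is a quotient of $H_a(\mathcal M)$, and it vanishes for $a\le2n+1$. By (b), this has two consequences:

- $\mathcal H^e=0$ for $e>N-2n-2$;
- restriction from $\mathcal M$ maps the constant sheaf with stalk $H^e(\mathcal M)$ onto $\mathcal H^e$.

The functor $H^s(\Delta;\cdot)$ preserves surjections, because $H^{s+1}(\Delta;\cdot)=0$. It vanishes on constant sheaves, because $s\ge1$. Hence $H^a(\Delta;\mathcal H^e)=0$ for $a\ge s$. Every nonzero term of the spectral sequence therefore satisfies

$$a+e\le(s-1)+(N-2n-2)\le N-1.$$

So $\check H^N(\mathcal B)=0$. This contradiction proves the claim.

For the point $u$ of the claim, the beamformers $\sqrt{x_l(u)}\,u_l$ meet the SINR constraints. The vertices of $\Delta$ give $P(u)<q$ and $G_i(u)<\tau_i+q/\Lambda$. Let $q\downarrow d_n$ and $\Lambda\to\infty$. The beamformers stay bounded, and any limit point is feasible for (OBP) with power at most $d_n$. ■

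### H. Proof of Theorem 5.3

*Proof:* It suffices to treat $s=2n+1$ with $n\ge1$, since repeating a constraint gives the case $s=2n+2$. We construct an instance with $d_{n-1}<v(\mathrm{OBP})<\infty$.

With $j=\sqrt{-1}$, write a $2\times2$ positive semidefinite matrix as

$$X=\frac12\begin{bmatrix}x+z_1&z_2-jz_3\\z_2+jz_3&x-z_1\end{bmatrix},\qquad z\in\mathbb R^3,\quad\|z\|\le x.$$

We call $z$ the vector of $X$. The matrix has rank at most one exactly when $\|z\|=x$. A null forces $z=xe$ for a prescribed unit vector $e$.

The users form stages $t=1,\dots,n+1$. Each stage has $J$ *helpers*, with $J$ chosen in Step 2, and each stage $t\le n$ also has one *leader*. Let $x^t$ and $z^t$ be the sums of the traces and of the vectors in stage $t$, and put $a_t=z_1^t$. Let $\mathcal E$ be the set of positive semidefinite tuples in which

$$\text{each helper has trace }1/J,\qquad\text{the leader of stage }t\text{ has trace }1+a_{t+1}/4. \tag{12}$$

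Let $g=(g_1,\dots,g_s)$ list the three coordinates of $z^1$ and the last two coordinates of each of $z^2,\dots,z^n$. Finally, put

$$\Gamma=\sum_{t=2}^{n+1}8^{-t}a_t.$$

*Step 1: Rank-one points of $\mathcal E$ with $g=0$ satisfy $\Gamma\le0$.*

At such a point $a_1=0$. For $t\le n$, the leader's vector has norm $1+a_{t+1}/4$, and the helpers' total has norm at most $1$. Hence $|a_t|=\|z^t\|\ge a_{t+1}/4$. With $\Gamma^\pm=\sum_t8^{-t}\max\{\pm a_t,0\}$, this gives $\Gamma^+\le(\Gamma^++\Gamma^-)/2$. So $\Gamma=\Gamma^+-\Gamma^-\le0$.

Such points exist: direct all helpers along $(0,1,0)$ and all leaders along $(0,-1,0)$.

*Step 2: There is $\gamma>0$ such that every pattern of at most $n-1$ nulls is obeyed by a point of $\mathcal E$ with $g=0$ and $\Gamma\ge\gamma$.*

For $r\in\{1,\dots,n\}$ and $\epsilon\ge0$, define target values by

$$a_1=0,\qquad a_{r+1}=4^{-n},\qquad a_{t+1}=-4(|a_t|+\epsilon)\quad(t\ne r).$$

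At $\epsilon=0$, all $|a_t|\le1/4$, and

$$\Gamma=8^{-r-1}4^{-n}\Big(1-\sum_{i=1}^{n-r}2^{-i}\Big)>0.$$

By continuity, we can fix $\epsilon\in(0,1/2)$ and $\gamma>0$ so that $|a_t|\le1/2$ and $\Gamma\ge\gamma$ for every $r$. Take $J\ge2n/\epsilon$.

Now fix the nulls. In any stage, the nulled helpers contribute a vector of norm at most $n/J$, and the other helpers can produce any vector of norm at most $1-n/J$. So the helpers together can produce any vector of norm at most $1-\epsilon$.

Some leader, say that of stage $r$, has no null. Use the targets for this $r$, and give every user the trace prescribed by (12). Give leader $r$ the vector $0$. In stages $r$ and $n+1$, let the helpers produce $(a_t,0,0)$.

In every other stage, give the leader any vector $z$ that obeys its null, if it has one. Then $\|z\|\le1+a_{t+1}/4=1-|a_t|-\epsilon$, so the helpers can produce $(a_t,0,0)-z$. Thus $z^t=(a_t,0,0)$ in every stage, as required.

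*Step 3: The equations (12) are SINR equalities.*

The functionals $x^t\pm a_t$ have positive semidefinite coefficient matrices. So do the functionals defined by

$$\Pi_{n+1}^\pm=x^{n+1}\pm a_{n+1},\qquad\Pi_t^\pm=x^t\pm a_t+\tfrac14\Pi_{t+1}^-.$$

Put $\kappa_{n+1}=1$ and $\kappa_t=2+\kappa_{t+1}/4$, so that all $\kappa_t<3$. Equations (12) give $x^{n+1}=1$ and $x^t=2+a_{t+1}/4$. By descending induction, the equations of stages $t,\dots,n+1$ imply $\pm a_t=\Pi_t^\pm-\kappa_t$. The equation of leader $t$ can therefore be replaced by

$$\operatorname{tr}X-\tfrac14\Pi_{t+1}^+=1-\tfrac14\kappa_{t+1}>0.$$

So $\mathcal E$ is the set on which a system of SINR constraints holds with equality. This system has unit targets, $R_{ll}=I$, positive noise powers, and interference only from later stages.

Sum these equalities with positive weights that grow fast enough with the stage. The result is a linear functional $\Omega$ that has positive definite coefficient matrices and is constant on $\mathcal E$. In particular, $\mathcal E$ is compact.

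*Step 4: Conversion to (OBP).*

Let $\mathcal R$ be the compact set of rank-one points of $\mathcal E$ with $g\le0$. By Step 1, $\mathcal R$ is nonempty, and $-\sum_ig_i$ is positive on the compact subset of $\mathcal R$ where $\Gamma\ge\gamma/2$. For large $\Lambda$, the functional

$$f=-\Gamma-\Lambda\sum_ig_i$$

is therefore at least $-\gamma/2$ on $\mathcal R$. At the points from Step 2, it is at most $-\gamma$.

Scale $\Omega$ so that $f+\Omega$ and all $g_i+\Omega$ have positive definite coefficient matrices, and let $\omega$ be its value on $\mathcal E$. Take the objective $f+\Omega$, the SINR inequalities from Step 3, and the soft-shaping constraints $g_i+\Omega\le\omega$.

Every point of $\mathcal R$ is feasible. Conversely, lowering the powers of any feasible beamformers to $x(u)$ gives a point of $\mathcal R$ and does not increase the objective. By Proposition 5.1 and Step 2,

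$$d_{n-1}\le\omega-\gamma<\omega-\gamma/2\le v(\mathrm{OBP})<\infty.$$

Finally, let $C_l$ be the coefficient matrices of the objective. The substitution $w_l\mapsto C_l^{1/2}w_l$ turns the objective into the total power. It preserves the form of all constraints and the number of nulls. ■
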